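\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ereg}{\varepsilon_{\mathrm{reg}}}
\newcommand{\ept}{\varepsilon_{\mathrm{pt}}}

\begin{document}

\title{Trading Regret for Coordination in Multiplayer Lipschitz Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperating bandit players who see neither each other's actions nor each other's rewards can agree on a discretization by dithering an estimate of the Lipschitz constant. We ask what it costs them to agree on the joint action itself. Call a round \emph{miscoordinated} if some player fails to predict the joint action played in it. For every budget $1\le b\le T$ on the expected number of such rounds, we prove that the minimax regret is, up to logarithmic factors,
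\[
T^{\frac{q+1}{q+2}}\,(T/b)^{\frac{1}{(q+2)(2q+5)}}+T^{\frac{q+5}{q+6}}\,b^{-\frac{2}{q+6}},
\]
where $q$ is the joint dimension for Lipschitz rewards and half of it under a Hessian bound. One miscoordinated round in expectation thus allows sublinear regret, while regret within a constant factor of the single-agent rate forces miscoordination in a constant fraction of all rounds. Without shared randomness the second term becomes $T/\sqrt b$. The lower bounds cover all strategies, including those that signal through the rewards.
\end{abstract}

\section{Introduction}

In a cooperative multi-armed bandit (MAB) problem, several players each control part of a joint action and try to learn which joint action pays best. Radios tuning their own transmission parameters in a shared band are a typical example. Such a player often cannot see what the others did. Algorithms for this setting therefore arrange for it to \emph{infer} the joint action, so that it knows which arm each reward came from~\cite{cjj}.

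Parada, Zhao and Chang~\cite{pzc} study continuous actions with an unknown Lipschitz constant $L$, under three information structures called Problems~A, B and~C. In Problem~C actions are hidden and rewards are independent across players, so estimates of $L$ differ and so do the grids built from them. They show that rounding the estimate with a shared dither makes the grids coincide with high probability, and they leave play on the common grid to a subroutine. A grid, however, is only the first thing the players must agree on. They must also decide which cells to abandon and which to exploit. This suggests a question: \emph{in how many rounds must some player be wrong about the joint action, if the team is to have small regret?} In Problem~A the answer is zero, and in Problem~B it is at most logarithmic. We answer it for Problem~C.

\textbf{Contributions.} We determine the trade-off between regret and the expected number of miscoordinated rounds, up to logarithmic factors, both for Lipschitz functions and for the bounded-Hessian class of~\cite{pzc} (Theorem~\ref{thm:shared}). In particular, the single-agent regret rate requires linearly many miscoordinated rounds (Corollary~\ref{cor:linear}). We also determine the trade-off without shared randomness (Theorem~\ref{thm:private}), which shows for which budgets a dither helps and by how much. The upper bounds come from one algorithm, \texttt{mRelay}, in which a leader signals through the rewards and the others use their own data to predict or shorten its messages. The main lower bound comes from an inequality limiting how strongly a rarely miscoordinated team can react to changes in the reward function (Lemma~\ref{lem:sens}).

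\subsection{Related Work}

For a single agent in dimension $D$, the regret exponent is $(D+1)/(D+2)$ for Lipschitz rewards~\cite{kleinberg,bsy} and $(D+2)/(D+4)$ under second-order smoothness~\cite{lws}. The three information structures originate in~\cite{cjj}, and were developed in~\cite{changlu} and carried to metric spaces in~\cite{ck,pzc}. These papers control disagreement in order to bound regret, and do not ask how much of it is unavoidable. In collision models, signalling through feedback is a standard tool~\cite{sic}, and near-optimal regret is possible with no collisions at all~\cite{bb}; avoiding a collision does not require knowing the other player's action.

Closest in technique is the work on replicability~\cite{ilps}, where two runs on independent data must produce the same output with probability $1-\rho$. Its price has been studied for mean vectors~\cite{hikly} and for bandits~\cite{esf,kiyk,db}. Deb and Banerjee~\cite{db} replicate a whole vector of estimates once per phase, and prove lower bounds by integrating reward scores over a cube of gap vectors. Both ideas have counterparts below. Replicability does not settle our question in either direction. Its lower bounds concern runs that cannot influence each other, whereas our players can signal, and may disagree many times in every execution. Its upper bounds control the expected number of miscoordinated rounds only by $O(\rho T)$, with worst-case regret at least of order $\sqrt T/\rho$, and so give nothing for budgets below $\sqrt T$. To our knowledge the trade-off studied here is new. The tools we borrow are credited where they are used.

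\section{Preliminaries}

Let the arms form the cube $[0,1]^D$. Arm $a$ has a reward distribution on $[0,1]$ with mean $f(a)$. With $f^\star=\max f$, the regret at a known horizon $T$ is $R_T=\E\sum_{t=1}^T(f^\star-f(a_t))$.

\textbf{Assumption.} Fix $L,N>0$. The function $f$ belongs to a class $\mathcal F$, which is one of the following.
\begin{itemize}
\item ($\beta=1$) The $L$-Lipschitz functions for $\|\cdot\|_\infty$.
\item ($\beta=2$) The class $\mathcal F_{L,N}$ of~\cite{bsy,pzc}: twice differentiable functions with $\|\nabla f\|_1\le L$ and $|y^\top H_f\,y|\le N\|y\|_\infty^2$.
\end{itemize}
The players know $\beta$ but need not know $L$ or $N$. We put $q=D/\beta$, so that the single-agent rate is $T^{(q+1)/(q+2)}$ in both cases. Suprema over $\mathcal F$ also range over the reward distributions.

\section{Main Results}

\subsection{Miscoordination in the Multi-Agent Setting}

There are $M\ge2$ players, each controlling a block of $d$ coordinates, and $D=Md$. A strategy is fixed in advance and may use a shared random seed. Before round $t$, player $i$ computes a \emph{plan} $x_t^i\in[0,1]^D$ from the seed and its own past observations. It plays its own block of the plan, and the other blocks are its prediction of the other players. The blocks actually played form the joint action $a_t$. Define
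\[
B_T=\#\{t\le T:\ x_t^1,\dots,x_t^M\text{ are not all equal}\}.
\]
The plans are all equal exactly when they all equal $a_t$, so $B_T$ counts the miscoordinated rounds. Any strategy can be equipped with plans. Random sampling inside an agreed bin, as in~\cite{pzc}, need not count towards $B_T$, because it can be drawn from the seed.

\textbf{Problem A: hidden actions, one common reward.} All players can run the same single-agent algorithm, and $B_T=0$.

\textbf{Problem B: visible actions, independent rewards.} One player can run phased elimination and write the schedule of each phase into a single real-valued action, by the signalling device of~\cite{pzc}. Then $B_T=O(\log T)$.

\textbf{Problem C: hidden actions, independent rewards.} Given $a_t$, the rewards $Y_t^1,\dots,Y_t^M$ are fresh independent draws from arm $a_t$, and player $i$ sees only $Y_t^i$. This is our setting from now on. We study
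\[
R^{\mathrm{sh}}(T,b)=\inf\Bigl\{\sup_{\mathcal F}R_T:\ \sup_{\mathcal F}\E B_T\le b\Bigr\},
\]
where the infimum is over strategies. We write $R^{\mathrm{pr}}(T,b)$ for the same quantity when the players have only independent private seeds.

\subsection{The Main Algorithm}

We begin with a change of variables that lets us treat the two classes together. It acts on each coordinate separately, so each player can apply it alone.

\begin{lemma}\label{lem:coord}
Substitute $a_l=(1-\cos\pi u_l)/2$ in every coordinate and let $h(u)=f^\star-f(a(u))$. If $\Lambda\ge5(L+N)$, then
\[
h(u')\le 2h(u)+\Lambda\|u-u'\|_\infty^\beta\quad\text{for all }u,u'.
\]
\end{lemma}

The algorithm works in the coordinates $u\in[0,1]^D$, in which we still write $f$ for the mean. It uses two agreement tools. The first combines a dithered threshold with a random order, as in the replicable learner of~\cite{bun}.

\begin{lemma}\label{lem:dither}
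Let $g$ be a real function on a finite set $V$. Draw $U$ uniformly from an interval of length $\delta$ and, independently, a uniform order on $V$. Let $\widehat g$ select the first $v$ with $\widehat g(v)\ge U$, or nothing if there is none. Outside an event of probability at most $2\sigma(1+\ln|V|)/\delta$, all $\widehat g$ with $\|\widehat g-g\|_\infty\le\sigma$ make the same selection.
\end{lemma}

The second tool turns nearby vectors into identical ones with a short message. It is the sampling protocol of Braverman and Rao~\cite{br}, applied to Gaussians in the Poisson form of~\cite{leg}.

\begin{lemma}\label{lem:share}
Let $\lambda\ge1$. Suppose that a leader holds $z\in\mathbb R^K$ and each other player $i$ holds $z^i$ with $\|z^i-z\|_\infty\le\sigma$. Using shared randomness and one message from the leader, of a fixed length
\[
O\bigl((\lambda+\ln 2K)(1+K\sigma^2/\delta^2)\bigr)\text{ bits},
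\]
all players obtain the same $Z$ with $\|Z-z\|_\infty\le\delta$, except with probability $2Me^{-\lambda}$.
\end{lemma}

The algorithm takes a target accuracy $r=2^{-J}\le1$ with $Tr^{q+2}\ge1$. Set $\lambda=3\ln T$ and, for $0\le j\le J$,
\[
s=Tr^{q+2},\quad \Delta=sr,\quad \delta_j=2^{-j},\quad \kappa_j=(Tr\delta_j^{q+1})^{-1/2}.
\]
Note that $s\ge1$ and $\kappa_j\le1$. Let $\mathcal G_j=\{0,1/m_j,\dots,1\}^D$ with $m_j=\lceil(\Lambda/\delta_j)^{1/\beta}\rceil$, and let $\pi_j$ map each point to a nearest point of $\mathcal G_j$. To \emph{measure} a finite set to accuracy $\sigma$, all players plan each of its points $\lceil\lambda/\sigma^2\rceil$ times in a fixed order, and player $i$ records its averages $\widehat f^i$.

Messages travel through $f$ itself. The \emph{owner} of $v\in\mathcal G_j\setminus\{0\}$ is the last player whose block of $v$ is nonzero, and $v^-$ is $v$ with that block set to zero. A \emph{slot} on $v$ consists of $\lceil64\lambda/\delta_j^2\rceil$ rounds during which each player keeps one plan, either $v$ or $v^-$. The joint action is then the owner's plan, whatever the others predict. Player $i$ \emph{reads} the bit $1$ if its slot average differs by more than $3\delta_j/8$ from the value $\widehat f^i(v^-)$ recorded at level $j$ of the channel search, and reads $0$ otherwise. An owner \emph{sends} a message with one slot per bit, planning $v$ for $1$ and $v^-$ for $0$. Algorithm~\ref{alg} gives the full procedure, which stops whenever round $T$ is reached.

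\begin{algorithm}[t]
\caption{\texttt{mRelay}}\label{alg}
\KwIn{Horizon $T$, exponent $\beta$, bound $\Lambda\ge1$, accuracy $r=2^{-J}$.}
\textbf{Channel search:}\\
\For{$j=0,\dots,J$}{
Measure $\mathcal G_j$ to accuracy $\kappa_j\delta_j/8$. Draw a shared uniform $U\in[\delta_j,2\delta_j]$. Say that $v$ \emph{passes} for player $i$ if $|\widehat f^i(v)-\widehat f^i(v^-)|\ge U$.\\
\For{$v\in\mathcal G_j\setminus\{0\}$ in a shared random order}{
Play a slot on $v$. The owner plans $v$ if $v$ passes for it. Any other player plans $v$ if $v$ is the first point that passes for it. All remaining plans are $v^-$.\\
If $1$ is read, make the owner the \emph{leader}, keep these slots for all later messages, set $j_0=j$, and go to Elimination.
}}
If $1$ was never read, plan the point $0$ until round $T$.\\
\textbf{Elimination:} set $\mathcal X=[0,1]^D$ and $j=j_0$.\\
\While{$\delta_j>\Delta$}{
Measure $\pi_j(\mathcal X)$ to accuracy $\kappa_j\delta_j/8$.\\
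Obtain $Z$ from the estimates by Lemma~\ref{lem:share}, with $(\sigma,\delta)=(3\kappa_j\delta_j/8,\,\delta_j/2)$. The other players plan $v^-$ while the leader sends.\\
Keep the $u\in\mathcal X$ with $Z(\pi_ju)\ge\max Z-3\delta_j$, and increase $j$ by one.
}
\textbf{Selection:} with $\kappa=(\delta_j/\Delta)^{1/2}$, measure $\pi_J(\mathcal X)$ to accuracy $\kappa r/8$.\\
Draw a shared uniform $U\in[-2r,-r]$ and a shared random order. Player $i$'s \emph{candidate} is the first $u\in\pi_J(\mathcal X)$ with $\widehat f^i(u)-\max\widehat f^i\ge U$.\\
The leader sends the index of its candidate. Each other player plans as if its own candidate were being sent.\\
\textbf{Exploitation:} plan the point sent until round $T$.
\end{algorithm}

\begin{proposition}\label{prop:alg}
If $\Lambda\ge\max\{1,5(L+N)\}$, then on $\mathcal F$ the algorithm \texttt{mRelay} satisfies
\[
R_T=\tO(Tr),\qquad
\E B_T=\tO\bigl(r^{-2}s^{-1/2}+Ts^{-(2q+5)}\bigr).
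\]
A variant with only private randomness has the same regret and $\E B_T=\tO(r^{-2}+Ts^{-(2q+5)})$. Here $\tO$ hides a factor $C(\Lambda\ln T)^C$ with $C=C(M,d)$.
\end{proposition}

Taking $\Lambda=\ln T$ removes any need to know $L$ or $N$ once $T$ is large, at a polylogarithmic cost.

\section{Problem C: Shared Randomness}

The lower bound rests on a tension between agreement and learning. In a coordinated round each player receives exactly the feedback it would get by carrying out its plan alone. If $f$ is nearly flat and few rounds are miscoordinated, the players' histories are therefore nearly independent. The team's play is close to every player's plan, so it can respond only weakly to the noise seen by any one player. But a response to a change in $f$ is, by the likelihood-ratio formula, a correlation with that noise.

To make this precise, let $\phi_1,\dots,\phi_K:[0,1]^D\to[0,1]$ have disjoint supports and let $0<|\eta|\le1/4$. Consider Bernoulli rewards with means
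\begin{equation}\label{eq:family}
f_\theta=\tfrac12+\eta\sum_{k=1}^K\theta_k\phi_k,\qquad\theta\in[0,1]^K.
\end{equation}
For $n\ge\eta^{-2}$, record how much cell $k$ is played by
\begin{equation}\label{eq:W}
W_k=\min\Bigl\{1,\frac1n\sum_{t=1}^T\phi_k(a_t)\Bigr\},\qquad \Phi_k(\theta)=\E_\theta W_k.
\end{equation}

\begin{lemma}\label{lem:sens}
Take any strategy and any $\theta$ with $\E_\theta B_T\le b$, and put $I=b\eta^2$. Then
\[
\sum_{k=1}^K\Bigl|\frac{\partial\Phi_k}{\partial\theta_k}(\theta)\Bigr|
\le C_M\sqrt K\Bigl(\sqrt I+\sqrt{n\eta^2}\,\min\{I,\sqrt I\}\Bigr),
\]
where $C_M$ depends only on $M$.
\end{lemma}

The two branches of the minimum lead to two rates,
\begin{align*}
\ereg(b)&=T^{-\frac1{q+2}}\,(T/b)^{\frac1{(q+2)(2q+5)}},\\
\ept(b)&=(b^2T)^{-\frac1{q+6}}.
\end{align*}

\begin{theorem}\label{thm:shared}
There are $c,C,T_0>0$, depending only on $M,d,L,N$, such that for all $T\ge T_0$ and $1\le b\le T$,
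\[
c\;\le\;\frac{R^{\mathrm{sh}}(T,b)}{T\max\{\ereg(b),\ept(b)\}}\;\le\;(\ln T)^C.
\]
The upper bound is attained by \texttt{mRelay} with $\Lambda=\ln T$.
\end{theorem}

The rate $\ereg$ is the price of agreeing on a \emph{region}. To find a peak of height $r$ with regret $Tr$, the team must first discard the cells lying more than about $\Delta$ below the top. There are about $\Delta^{-q}$ such decisions. When $f$ varies by only $\Delta$, each bit spent reconciling them takes about $\Delta^{-2}$ rounds. The rate $\ept$ is the price of agreeing on one \emph{point} when $f$ varies by only $r$. The dither then fails with probability about $s^{-1/2}$, and a failure takes about $r^{-2}$ rounds to repair.

The lower bound loses no logarithm, and rearranging it gives the following.

\begin{corollary}\label{cor:linear}
If $T\ge T_0$ and a strategy has $\sup_{\mathcal F}R_T\le A\,T^{(q+1)/(q+2)}$, then
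\[
\max\Bigl\{1,\sup_{\mathcal F}\E B_T\Bigr\}\ge(c/A)^{(q+2)(2q+5)}\,T.
\]
\end{corollary}

So a team that comes within logarithmic factors of the single-agent rate is miscoordinated in $T/\mathrm{polylog}(T)$ rounds on some instance. The corresponding counts in Problems~A and~B are $0$ and $O(\log T)$.

\section{Problem C: Private Randomness}

It is observed in~\cite{pzc} that deterministic rounding fails when the quantity being rounded lies on a boundary. Players who signal can repair such a failure, so this observation alone does not say what a dither is worth. The next theorem does.

\begin{theorem}\label{thm:private}
There are $c,C,T_0>0$, depending only on $M,d,L,N$, such that for all $T\ge T_0$ and $1\le b\le T$,
\[
c\;\le\;\frac{R^{\mathrm{pr}}(T,b)}{T\max\{\ereg(b),\,b^{-1/2}\}}\;\le\;(\ln T)^C.
\]
\end{theorem}

With a constant budget, regret is linear without shared randomness and of order $T^{(q+5)/(q+6)}$, up to logarithms, with it. For $b=T^\alpha$, comparing the two theorems shows that shared randomness improves the regret exponent if and only if
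\[
\alpha<\frac{4(q+2)}{2q^2+9q+8}.
\]

\section{Examples}

Table~\ref{tab} evaluates the theorems for Lipschitz rewards with $M=2$ and $d=1$, the dimensions simulated in~\cite{pzc}. The two middle rows are the budgets at which the two curves change slope.

\begin{table}[h]
\centering
\caption{Exponent of $T$ in the minimax regret for $q=2$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Budget $b$ & Shared randomness & Private randomness\\
\midrule
$1$ & $7/8$ & $1$\\
$T^{7/16}$ & $49/64$ & $25/32$\\
$T^{8/17}$ & $13/17$ & $13/17$\\
$T$ & $3/4$ & $3/4$\\
\bottomrule
\end{tabular}
\end{table}

On $\mathcal F_{L,N}$ we have $q=Md/2$. The rate $T^{(Md+1)/(Md+2)}$ considered in~\cite{pzc} is then attainable, up to logarithms, with a single miscoordinated round in expectation if and only if $Md\ge8$. In smaller dimensions it needs polynomially many.

\section{Conclusion}

With hidden actions and independent rewards, keeping every player informed of the joint action has a polynomial price in regret. We found this price for every budget, with and without a shared dither. The logarithmic factors remain open, as does the best dependence on $M$ and on an unknown $L$. The decoder in Lemma~\ref{lem:share} is not efficient, and we do not know whether a polynomial-time strategy attains the same trade-off.

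\appendix

\subsection{Proofs of Lemmas~\ref{lem:coord}, \ref{lem:dither} and~\ref{lem:share}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:coord}]
The function $h$ is defined and nonnegative on all of $\mathbb R^D$. For $\beta=1$ it is $(\pi L/2)$-Lipschitz, which suffices. For $\beta=2$, the chain rule bounds its second derivative in direction $y$ by $(\pi^2N/4+\pi^2L/2)\|y\|_\infty^2\le\Lambda\|y\|_\infty^2$. Hence
\[
h(u+y)+h(u-y)-2h(u)\le\Lambda\|y\|_\infty^2.
\]
Take $y=u'-u$ and drop $h(u-y)\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dither}]
Let $H=\{v:g(v)\ge U-\sigma\}$. All selections coincide if $H$ is empty or if its first element has $g\ge U+\sigma$. Enumerate $V$ so that $g(v_1)\ge g(v_2)\ge\cdots$. If $v_k\in H$ then $|H|\ge k$. So the probability that $v_k$ is first in $H$ and $|g(v_k)-U|\le\sigma$ is at most $2\sigma/(\delta k)$. Sum over $k$.
\end{IEEEproof}

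\begin{IEEEproof}[Proof of Lemma~\ref{lem:share}]
Put $\gamma^2=\delta^2/(2\lambda+2\ln2K)$ and $\chi=K\sigma^2/\gamma^2$, and let $p_z$ be the density of $\mathcal N(z,\gamma^2\mathrm{Id})$. The shared randomness is a Poisson process of points $(x,y)\in\mathbb R^K\times(0,\infty)$ with Lebesgue intensity. Each point carries an independent uniform label of $\lceil\log_2(\lambda e^{\chi+2\lambda})\rceil$ bits.

The leader picks the point minimizing $y/p_z(x)$, lets $Z$ be its first component, and sends its label. Player $i$ lists the points with $y\le\lambda e^{\chi+\lambda}p_{z^i}(x)$ and outputs the first component of a listed point with that label.

The pairs $(x,y/p_z(x))$ form a Poisson process with intensity $p_z(x)\,dx\,dy$. Thus $Z\sim p_z$ and the minimum is a standard exponential variable. Each of the following events has probability at most $e^{-\lambda}$:
\begin{itemize}
\item $\|Z-z\|_\infty>\delta$, by the Gaussian tail bound;
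\item the minimum exceeds $\lambda$;
\item $p_z(Z)/p_{z^i}(Z)>e^{\chi+\lambda}$, since this ratio has mean $\exp(\|z-z^i\|_2^2/\gamma^2)\le e^\chi$;
\item another point on player $i$'s list has the label sent, since the list has mean size $\lambda e^{\chi+\lambda}$.
\end{itemize}
Outside these $2M$ events, every player recovers $Z$ and $Z$ is accurate.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:alg}}
\begin{IEEEproof}
We have $J\le\log_2T$ and $|\mathcal G_j|\le3^D(\Lambda/\delta_j)^q$. Lemma~\ref{lem:coord} gives
\begin{equation}\label{eq:net}
h(\pi_ju)\le2h(u)+\delta_j,\qquad h(u)\le2h(\pi_ju)+\delta_j.
\end{equation}
In particular $h(\pi_ju^\star)\le\delta_j$ for a fixed maximizer $u^\star$.

\emph{Failures.} A failure occurs if a measurement misses its accuracy, if the average in a level-$j$ slot is more than $\delta_j/8$ from its mean, or if a call to Lemma~\ref{lem:share} fails. Before the first failure every slot is read correctly. Indeed, if $v^-$ is played, the difference tested is at most $\delta_j/4$. If $v$ is played, then $v$ passed for its owner, so $|f(v)-f(v^-)|\ge3\delta_j/4$ and the difference tested is at least $\delta_j/2$.

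Until the first failure, then, the players share the same schedule, leader and region, and each average is taken at one joint action determined by the past. Each player forms at most $T$ averages. By Hoeffding's inequality and Lemma~\ref{lem:share}, the probability of any failure is at most $2MTe^{-2\lambda}+2MJe^{-\lambda}=O(T^{-2})$. Play after a failure may be completed arbitrarily. It adds $O(1/T)$ to both expectations, which is negligible because $r^{-2}s^{-1/2}\ge T^{-1/2}$. It remains to bound the costs incurred before a failure.

\emph{Channel search.} Suppose level $j$ ends without a $1$. Then $|f(v)-f(v^-)|\le9\delta_j/4$ for all $v$. Every grid point reaches $0$ in at most $M$ steps $v\mapsto v^-$, so $f$ varies by at most $9M\delta_j/2$ on $\mathcal G_j$. By~\eqref{eq:net}, $\max h\le(9M+3)\delta_j\le11M\delta_j$. If no leader is ever found, the remaining rounds therefore cost at most $11MrT$. Moreover, whenever level $j$ is run,
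\begin{equation}\label{eq:flat}
\max h\le22M\delta_j,
\end{equation}
which is trivial for $j=0$. Level $j$ lasts $\tO(\delta_j^{-q-2}\kappa_j^{-2})=\tO(Tr/\delta_j)$ rounds, so its regret is $\tO(Tr)$.

Measurements are always coordinated. A slot on $v$ can be miscoordinated only if it ends the search or $v$ is the first passing point of some player. This leaves at most $M+1$ slots per level. There is none if all players have the same first passing point, or if no point passes for anyone. Apply Lemma~\ref{lem:dither} to $g(v)=|f(v)-f(v^-)|$ with $\sigma=\kappa_j\delta_j/4$. The contribution of level $j$ to $\E B_T$ is $\tO(\kappa_j\delta_j^{-2})$, and
\[
\kappa_j\delta_j^{-2}\le\kappa_Jr^{-2}=r^{-2}s^{-1/2}.
\]
Write $\bar\delta=\delta_{j_0}$. From now on each bit takes $\tO(\bar\delta^{-2})$ rounds and, by~\eqref{eq:flat}, costs regret $\tO(1/\bar\delta)$.

\emph{Elimination.} We claim that at level $j$ the region $\mathcal X$ contains $u^\star$ and satisfies $h\le22M\delta_j$. At $j=j_0$ this is~\eqref{eq:flat}. In each iteration the players' estimates are within $\kappa_j\delta_j/4$ of each other, so Lemma~\ref{lem:share} applies and gives $|Z-f|\le\delta_j$ on $\pi_j(\mathcal X)$. Hence
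\[
f^\star-2\delta_j\le Z(\pi_ju^\star)\le\max Z\le f^\star+\delta_j,
\]
and $u^\star$ is kept. Any kept $u$ has $h(\pi_ju)\le6\delta_j$, so $h(u)\le13\delta_j\le22M\delta_{j+1}$. This proves the claim.

By~\eqref{eq:net} the measured points have $h=O(\delta_j)$, so measuring costs regret $\tO(Tr)$ per level. The message has $\tO(1+\delta_j^{-q}\kappa_j^2)$ bits. Since $\bar\delta\ge\delta_j\ge r$, it costs regret $\tO(r^{-q-1})=\tO(Tr)$. Since $\bar\delta\ge\delta_j>\Delta$, its length in rounds is
\[
\tO\Bigl(\Delta^{-2}+\frac{\Delta^{-(2q+3)}}{Tr}\Bigr)
=\tO\bigl(r^{-2}s^{-2}+Ts^{-(2q+5)}\bigr).
\]
We count all of these rounds as miscoordinated.

\emph{Selection.} The loop ends at some $j\le J$, because $\Delta\ge r$. Now $r\le\delta_j\le\min\{\bar\delta,\Delta\}$, so $\kappa\le1$ and $h=O(\delta_j)$ on $\pi_J(\mathcal X)$. Measuring costs regret
\[
\tO(r^{-q-2}\kappa^{-2}\delta_j)=\tO(\Delta r^{-q-2})=\tO(Tr).
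\]
The message has $\tO(1)$ bits and costs regret $\tO(1/r)=\tO(Tr)$. Since $\pi_Ju^\star$ is measured, the leader's candidate has $h\le r+2r+r/4$, and exploitation costs at most $4rT$.

No round of this stage is miscoordinated if the candidates agree. By Lemma~\ref{lem:dither} with $g=f-\max_{\pi_J(\mathcal X)}f$ and $\sigma=\kappa r/4$, the contribution to $\E B_T$ is $\tO(\kappa\bar\delta^{-2})$, and
\[
\kappa\bar\delta^{-2}\le\Delta^{-1/2}\bar\delta^{-3/2}\le r^{-2}s^{-1/2}.
\]
Summing over the stages and levels proves the first statement.

\emph{Private randomness.} Fix all thresholds $U$ and all orders in advance. The regret analysis did not use their randomness. Without Lemma~\ref{lem:dither}, channel search and selection still have only $\tO(1)$ miscoordinated slots, each of $\tO(r^{-2})$ rounds.

For Lemma~\ref{lem:share} we use Newman's argument~\cite{newman}. Round the estimates to the nearest multiples of $\sigma_j=\kappa_j\delta_j/8$. They remain within $3\sigma_j$ of each other, and we still obtain $|Z-f|\le\delta_j$. With $K=|\pi_j(\mathcal X)|$, there are now at most $(2+1/\sigma_j)^{KM}$ admissible joint inputs. By Hoeffding's inequality and a union bound, there is a fixed list of $\lceil T^6KM\ln(2+1/\sigma_j)\rceil$ seeds of which at most a fraction $(2M+1)T^{-3}$ fail on any such input. The leader draws a seed from this list privately and sends its index first. This adds $\tO(1)$ bits to the message.
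\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:sens}}
\begin{IEEEproof}
For a fixed seed, $\Phi_k$ is a polynomial in $\theta$ whose derivatives are bounded uniformly in the seed. The claimed bound is concave and increasing in $I$. By Jensen's inequality we may therefore assume that the strategy is deterministic.

\emph{Decoupled laws.} Put $p_t=f_\theta(a_t)$ and $p_t^i=f_\theta(x_t^i)$. We use three kinds of law for the reward array. Under each, the rewards of round $t$ are independent Bernoulli variables given the past.
\begin{itemize}
\item Under the true law $P$, every player has mean $p_t$.
\item Under $Q$, each player $i$ has mean $p_t^i$.
\item Under $Q^i$, player $i$ has mean $p_t$ and each $i'\ne i$ has mean $p_t^{i'}$.
\end{itemize}
Under $Q$ the players' histories are independent. Under $Q^i$ the histories of the other players evolve without reference to player $i$. Consequently, even given those \emph{entire} histories and player $i$'s own past, $Y_t^i$ is Bernoulli with mean $p_t$.

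For Bernoulli means in $[1/4,3/4]$ we have $\mathrm{kl}(p,p')\le6(p-p')^2$. Also $p_t^i=p_t$ in coordinated rounds and $|p_t^i-p_t|\le|\eta|$ always. The chain rule gives
\begin{equation}\label{eq:kl}
\KL(P\|Q)\le6MI,\qquad\KL(P\|Q^i)\le6MI.
\end{equation}

\emph{The plans concentrate.} Define $W^i\in[0,1]^K$ by~\eqref{eq:W} with $x_t^i$ in place of $a_t$. Any two of $W,W^1,\dots,W^M$ are within $2B_T/n$ in $\ell_1$, and hence also in squared $\ell_2$ distance. Fix distinct players $i,i'$. For any $g$ with values in $[0,1]$, the triangle inequality gives
\[
\bigl|\sqrt{\E_Pg}-\sqrt{\E_Qg}\bigr|\le\|\sqrt P-\sqrt Q\|_2\le\sqrt{\KL(P\|Q)}.
\]
Apply this to $g=\|W^{i'}-W^i\|_2^2/K$, which has $\E_Pg\le2b/n\le2I$. We get $\sqrt{\E_Qg}\le\sqrt{2I}+\sqrt{6MI}$. By independence under $Q$, the same bound holds with $W^i$ replaced by some fixed $w\in[0,1]^K$. Applying the inequality again to return to $P$,
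\begin{equation}\label{eq:conc}
\E_P\|W^{i'}-w\|_2^2\le K\min\{1,\,50MI\}.
\end{equation}

\emph{Scores.} Let $S_k^i=\sum_tc_{k,t}(Y_t^i-p_t)$, where
\[
c_{k,t}=\frac{\eta\,\phi_k(a_t)}{p_t(1-p_t)}\,\mathbf 1\Bigl\{\sum_{t'<t}\phi_k(a_{t'})<n\Bigr\}.
\]
Differentiating the likelihood gives
\[
\partial\Phi_k/\partial\theta_k=\sum_i\E_P[W_kS_k^i].
\]
The indicator does not affect this identity: when it vanishes, $W_k=1$ is already determined, so the omitted term has mean zero. Since $n\ge16$, on every path
\begin{equation}\label{eq:c}
\sum_tc_{k,t}^2\le(16/3)^2\eta^2(n+1)\le32n\eta^2.
\end{equation}
Thus $\E_PS_k^i=0$ and $\E_P(S_k^i)^2\le8n\eta^2$.

Let $\xi_k$ be the sign of $\partial\Phi_k/\partial\theta_k$. We pair player $i$'s score with the plan of the \emph{other} player $i'$. Since the scores are centered,
\[
\sum_k\xi_k\E_P[W_kS_k^i]=\E_P\Xi_1+\E_P\Xi_2,
\]
where
\begin{align*}
\Xi_1&=\textstyle\sum_k\xi_k(W_k-W_k^{i'})S_k^i,\\
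\Xi_2&=\textstyle\sum_k\xi_k(W_k^{i'}-w_k)S_k^i.
\end{align*}
By Cauchy--Schwarz, $\E_P\Xi_1\le\sqrt{2b/n}\,\sqrt{8Kn\eta^2}=4\sqrt{KI}$.

We bound $\Xi_2$ by a change of measure, in the manner of the selection-bias bound of Russo and Zou~\cite{rz}. Under $Q^i$, condition on the histories of all players other than $i$. This fixes $W^{i'}$ and makes $\Xi_2$ a sum of the martingale differences $Y_t^i-p_t$ with predictable coefficients. At most one $c_{k,t}$ is nonzero for each $t$. By~\eqref{eq:c}, the squared coefficients therefore sum to at most $32n\eta^2\|W^{i'}-w\|_2^2$. Hoeffding's lemma gives, for every $\mu>0$,
\[
\E_{Q^i}\exp\bigl(\mu\,\Xi_2-4\mu^2n\eta^2\|W^{i'}-w\|_2^2\bigr)\le1.
\]
The Donsker--Varadhan inequality $\E_Pg\le\KL(P\|Q^i)+\ln\E_{Q^i}e^g$, together with~\eqref{eq:kl} and~\eqref{eq:conc}, now yields
\[
\E_P\Xi_2\le6MI/\mu+4\mu n\eta^2K\min\{1,50MI\}.
\]
Optimizing over $\mu$ bounds this by $70M\sqrt{Kn\eta^2}\min\{I,\sqrt I\}$. Summing over $i$ completes the proof.
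\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:shared}}
\begin{IEEEproof}
\emph{Upper bound.} Take $\Lambda=\ln T$, let $\Gamma\ge1$ be the polylogarithmic factor hidden in Proposition~\ref{prop:alg}, and put $b'=b/(2\Gamma)$. Let $r$ be the smallest power of two that is at least $\max\{\ereg(b'),\ept(b')\}$. For large $T$ we have $r\le1$. The condition $r\ge\ereg(b')$ says that $Ts^{-(2q+5)}\le b'$, which implies $s\ge1$. The condition $r\ge\ept(b')$ says that $r^{-2}s^{-1/2}\le b'$. Proposition~\ref{prop:alg} gives $\E B_T\le b$ and $R_T\le\Gamma Tr$, as required.

\emph{Instances for the lower bounds.} We return to the original coordinates and use Bernoulli rewards. Fix a strategy with $\sup_{\mathcal F}\E B_T\le b$, and let $R=\sup_{\mathcal F}R_T$. Implicit constants depend only on $M,d,L,N$.

Fix a smooth $\psi:\mathbb R^D\to[0,1]$, supported in $(0,1)^D$ and equal to $1$ on the \emph{plateau} $[1/4,3/4]^D$. The \emph{bump} of a cube is $\psi$ translated and scaled to that cube. By scaling, there is $c_0\in(0,1/4]$ with the following property. Take subcubes of $[0,1]^D$ with disjoint interiors, and give each bump a coefficient of absolute value at most $c_0\cdot\mathrm{side}^\beta$. Then $1/2$ plus their sum belongs to $\mathcal F$.

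\emph{The bound $R\gtrsim T\ereg(b)$.} Split $[0,1]^D$ into $K=m^D$ equal cubes with bumps $\phi_k$, and split each plateau into $\ell^D$ equal small cubes. For this part of the proof, define
\[
\Delta=c_0m^{-\beta},\quad s=(2\ell)^\beta,\quad r=\frac\Delta s,\quad n=\frac{\ell^D}{96Mr^2}.
\]
Then $n\Delta^2=s^{q+2}/(96\cdot2^DM)$. Choose the least $\ell$ with $n\Delta^2\ge1$ and $s^{2q+5}\ge T/b$, so that $s^{2q+5}\asymp T/b$. Then choose the least $m$ with $Tr^{q+2}\le c_1s$, for a small constant $c_1\le1$. Since $K=(c_0/\Delta)^q$,
\[
\frac{bn\Delta^4}{K}\asymp b\,s^{2q+4}r^{q+2}\lesssim c_1.
\]
Use the family~\eqref{eq:family} with $\eta=-\Delta$. Once $c_1$ is fixed small enough, Lemma~\ref{lem:sens} gives, for every $\theta$,
\begin{equation}\label{eq:small}
\sum_k\Bigl|\frac{\partial\Phi_k}{\partial\theta_k}\Bigr|\le2C_M\sqrt{Kbn\Delta^4}\le K/4.
\end{equation}
Because $b\ge1$, we have $\Delta\le s(s/T)^{1/(q+2)}\lesssim T^{-1/(2q+5)}$, so $m\to\infty$ uniformly in $b$. Minimality of $m$ then gives $Tr^{q+2}\asymp s$. It follows that
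\[
r\asymp\ereg(b),\qquad Kn\asymp r^{-q-2}\asymp T/s,
\]
and $n\le T/2$ for large $T$. We may assume $R<rT/8$, since otherwise we are done.

We claim that $\Phi_k(\theta)\ge1/2$ whenever $\theta_k=0$. If not, the event $\{W_k<1\}$ has probability above $1/2$ under $f_\theta$. Stop the process when $\sum_t\phi_k(a_t)$ first reaches $n$, or at time $T$. Up to this time the plateau of cube $k$ is visited at most $n+1\le2n$ times. So the interior of one of its small cubes has at most $2n/\ell^D$ expected visits. Add to $f_\theta$ the bump of that small cube with coefficient $r$. The result $f'$ lies in $\mathcal F$, because $\theta_k=0$.

The divergence from the law of the stopped history under $f_\theta$ to its law under $f'$ is at most $6Mr^2\cdot2n/\ell^D=1/8$. The event $\{W_k<1\}$ is determined by that history, so by Pinsker's inequality it has probability at least $1/4$ under $f'$. On this event the regret under $f'$ is at least $r(T-n)\ge rT/2$. This contradicts $R<rT/8$ and proves the claim.

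The claim gives $\Phi_k(\theta)\ge\frac12-\int_0^1|\partial\Phi_k/\partial\theta_k|\,d\theta_k$ for every $\theta$. Since $f_\theta^\star=1/2$, the regret under $f_\theta$ is at least $\Delta n\sum_k\theta_k\Phi_k(\theta)$. Averaging over uniform $\theta$ and using~\eqref{eq:small},
\[
R\ge\Delta n\Bigl(\frac K4-\frac K8\Bigr)\asymp\frac{\Delta T}{s}=Tr.
\]

\emph{The bound $R\gtrsim T\ept(b)$.} For a small constant $c_2$, choose a new integer $m$ such that $r=c_0m^{-\beta}$ lies between $c_2\ept(b)/4$ and $c_2\ept(b)$. Put $n=8T/m^D$. Then $n\asymp Tr^q$, and $n\le T/2$ if $c_2$ is small. If $nr^2<1$, then $r\lesssim T^{-1/(q+2)}\le\ereg(b)$ and the previous bound suffices. So assume $nr^2\ge1$.

Under $f\equiv1/2$, one of the $m^D$ cubes of side $1/m$ has a bump $\phi_1$ with $\E\sum_t\phi_1(a_t)\le T/m^D$. Use~\eqref{eq:family} with this single bump and $\eta=r$, so that $\Phi_1(0)\le1/8$. With $I=br^2$,
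\[
I\le\sqrt{nr^2}\,I\asymp(b^2Tr^{q+6})^{1/2}\le c_2^{(q+6)/2}.
\]
For small $c_2$, Lemma~\ref{lem:sens} gives $|\Phi_1'|\le3/8$ on $[0,1]$, and hence $\Phi_1(1)\le1/2$. At $\theta=1$ the event $\{W_1<1\}$ thus has probability at least $1/2$, and $R\ge r(T-n)/2\ge rT/4$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:private}}
\begin{IEEEproof}
\emph{Upper bound.} Define $b'$ as above. If $b'<1$, all players plan one fixed point throughout, and the regret is at most $T\le\sqrt{2\Gamma}\,T/\sqrt b$. Otherwise run the private variant of \texttt{mRelay}, with $r$ the smallest power of two that is at least $\max\{\ereg(b'),(b')^{-1/2}\}$, and apply Proposition~\ref{prop:alg}.

\emph{Lower bound.} Private seeds can be made part of a shared seed, so the bound $T\ereg(b)$ carries over. It implies the bound $T/\sqrt b$ when $b>10^{-6}T$. Assume therefore that $b\le10^{-6}T$.

Take Bernoulli rewards with $f_\theta=1/2+\theta r\psi$ for $\theta\in[-1,1]$, where $r=c_3/\sqrt b$ and $c_3\le c_0$. Define $P_\theta$ and $Q_\theta$ as in the proof of Lemma~\ref{lem:sens}, now including the private seeds in the sample space. The players are independent under $Q_\theta$. As in~\eqref{eq:kl}, $\KL(P_\theta\|Q_\theta)\le6Mc_3^2$, so for small $c_3$ the two laws are within $0.01$ in total variation.

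Let $V=\sum_t\psi(a_t)$ and $V^i=\sum_t\psi(x_t^i)$. Any two of these differ by at most $B_T$, and $P_\theta(B_T>100b)\le0.01$. Hence $Q_\theta(|V^1-V^2|\le100b)\ge0.98$. By independence there is a number $w(\theta)$ with
\begin{equation}\label{eq:center}
Q_\theta\bigl(|V^1-w(\theta)|\le100b\bigr)\ge0.98,
\end{equation}
and consequently $P_\theta(|V-w(\theta)|\le200b)\ge0.96$.

Suppose $|\theta-\theta'|\le1/(2r\sqrt T)$. The laws of player $1$'s history under $Q_\theta$ and $Q_{\theta'}$ have divergence at most $6Tr^2(\theta-\theta')^2\le3/2$, and so total variation below $0.87$. The two intervals given by~\eqref{eq:center} must then intersect, so $|w(\theta)-w(\theta')|\le200b$. Crossing $[-1,1]$ in at most $1+4r\sqrt T$ such steps gives
\[
|w(1)-w(-1)|\le200b+200\sqrt{bT}.
\]
The regrets at $\theta=1$ and $\theta=-1$ are $r\,\E_1(T-V)$ and $r\,\E_{-1}V$. Their sum is therefore at least
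\[
0.96\,r\bigl(T-600b-200\sqrt{bT}\bigr)\ge rT/2,
\]
and one of them is at least $c_3T/(4\sqrt b)$.
\end{IEEEproof}

\begin{thebibliography}{19}
\bibitem{cjj} W.~Chang, M.~Jafarnia-Jahromi, and R.~Jain, ``Online learning for cooperative multi-player multi-armed bandits,'' arXiv:2109.03818, 2021.
\bibitem{pzc} R.~Parada, C.~Zhao, and W.~Chang, ``Coordinating the unknown Lipschitz constant in multiplayer bandits,'' arXiv:2608.10526, 2026.
\bibitem{kleinberg} R.~Kleinberg, ``Nearly tight bounds for the continuum-armed bandit problem,'' in \emph{NIPS}, 2004.
\bibitem{bsy} S.~Bubeck, G.~Stoltz, and J.~Y. Yu, ``Lipschitz bandits without the Lipschitz constant,'' in \emph{ALT}, 2011.
\bibitem{lws} Y.~Liu, Y.~Wang, and A.~Singh, ``Smooth bandit optimization: Generalization to H\"older space,'' in \emph{AISTATS}, 2021.
\bibitem{changlu} W.~Chang and Y.~Lu, ``Optimal cooperative multiplayer learning bandits with noisy rewards and no communication,'' arXiv:2311.06210, 2023.
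\bibitem{ck} W.~Chang and A.~Karthik, ``Multiplayer information asymmetric bandits in metric spaces,'' arXiv:2503.08004, 2025.
\bibitem{sic} E.~Boursier and V.~Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{NeurIPS}, 2019.
\bibitem{bb} S.~Bubeck and T.~Budzinski, ``Coordination without communication: Optimal regret in two players multi-armed bandits,'' in \emph{COLT}, 2020.
\bibitem{ilps} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell, ``Reproducibility in learning,'' in \emph{STOC}, 2022.
\bibitem{hikly} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, and C.~Ye, ``Replicability in high dimensional statistics,'' arXiv:2406.02628, 2024.
\bibitem{esf} H.~Esfandiari \emph{et al.}, ``Replicable bandits,'' in \emph{ICLR}, 2023.
\bibitem{kiyk} J.~Komiyama, S.~Ito, Y.~Yoshida, and S.~Koshino, ``Replicability is asymptotically free in multi-armed bandits,'' arXiv:2402.07391, 2024.
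\bibitem{db} R.~Deb and A.~Banerjee, ``The cost of replicability in stochastic bandits,'' arXiv:2612.00944, 2026.
\bibitem{bun} M.~Bun \emph{et al.}, ``Stability is stable: Connections between replicability, privacy, and adaptive generalization,'' in \emph{STOC}, 2023.
\bibitem{br} M.~Braverman and A.~Rao, ``Information equals amortized communication,'' in \emph{FOCS}, 2011.
\bibitem{leg} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{newman} I.~Newman, ``Private vs.\ common random bits in communication complexity,'' \emph{Inf. Process. Lett.}, vol.~39, 1991.
\bibitem{rz} D.~Russo and J.~Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{AISTATS}, 2016.
\end{thebibliography}

\end{document}
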